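# Failure and sharp complexity of adaptive cubic overestimation on unbounded level sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The analysis of the Adaptive Cubic Overestimation (ACO, now ARC) algorithm of Cartis, Gould & Toint rests on global bounds on the Hessian and on its Lipschitz constant. We determine how far these bounds can be relaxed when Hessians and model minimizers are exact. We first construct a polynomial satisfying the Polyak–Łojasiewicz inequality and a smooth convex function, both in two variables and with minimum value zero, on which ACO gives $f(x_k)\to\frac12$ and $\|\nabla f(x_k)\|\to\infty$. For each choice of the algorithm's constants, this happens from a nonempty open set of starting points under every admissible update of the weight. The exact trust-region method fails in the same way.

We then suppose that the objective is bounded below and the weights are bounded away from zero. If the Hessian grows at most like $\|x\|^a$, the worst-case number of successful iterations needed to reach gradient norm $\epsilon$ is $\Theta(\epsilon^{-6/(3-2a)})$ for $0\le a<\frac32$, and $\exp\Theta(\epsilon^{-4/3})$ for $a=\frac32$. If its local Lipschitz constant grows at most like $\|x\|^b$, the number is $\Theta(\epsilon^{-3/(2-2b)})$ for $0\le b<1$, and $\exp\Theta(\epsilon^{-1})$ for $b=1$. Beyond these thresholds the algorithm need not terminate. With such weights, ACO terminates on every quartic polynomial that is bounded below, but can fail to do so on a nonnegative sextic.

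## 1 Introduction

Cubic regularisation [11, 15] and trust regions [6] are standard ways of making Newton's method converge from remote starting points. Given $f:\mathbb R^n\to\mathbb R$ with gradient $g$ and Hessian $H$, the ACO algorithm of Cartis, Gould and Toint [2] obtains its step from the model

$$m_k(s)=f(x_k)+s^Tg_k+\tfrac12s^TB_ks+\tfrac13\sigma_k\|s\|^3,\tag{1.1}$$

where $g_k=g(x_k)$, $B_k$ approximates $H_k=H(x_k)$, the norm is Euclidean and the weight $\sigma_k$ is chosen adaptively. For $f$ bounded below, [2] shows that $\|g_k\|\le\epsilon$ is reached in $O(\epsilon^{-2})$ successful iterations if $H$ and $B_k$ are bounded. This improves to $O(\epsilon^{-3/2})$ if, in addition, $H$ is globally Lipschitz continuous, the models and steps are accurate enough, and the weights are bounded away from zero.

Such bounds on $H$ are harmless when the level sets of $f$ are bounded, but they fail for many other objectives, including polynomials. A distinctive feature of [2] is that $\sigma_k$ only has to give local overestimation. One may therefore hope that, with $B_k=H_k$, the weight absorbs any growth of the derivatives and the global bounds are unnecessary. We show that this is false, and find how much growth can be absorbed.

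Our first result is that ACO may fail to minimize functions whose critical points are all global minimizers. Its values stall above the minimum, from an open set of starting points, on a polynomial satisfying the Polyak–Łojasiewicz inequality (Corollary 3.3) and on a smooth convex function that attains its minimum (Corollary 3.4). In both cases every $H_k$ is positive definite. By contrast, ACO with any bounded matrices $B_k$, even $B_k=0$, minimizes the first function, and steepest descent minimizes the second.

We next consider objectives that are bounded below, with weights bounded away from zero. Theorems 4.3 and 4.6 give the following worst-case numbers of successful iterations. The lower bounds need only two variables.

| Growth on balls of radius $r$ | Threshold | Below it | At it | Above it |
|---|---|---|---|---|
| Hessian $O(r^a)$ | $a=3/2$ | $\Theta(\epsilon^{-6/(3-2a)})$ | $\exp\Theta(\epsilon^{-4/3})$ | $\infty$ |
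| Its Lipschitz constant $O(r^b)$ | $b=1$ | $\Theta(\epsilon^{-3/(2-2b)})$ | $\exp\Theta(\epsilon^{-1})$ | $\infty$ |

In the same setting, the exact thresholds for convergence to the optimal value under the Polyak–Łojasiewicz inequality are $a=3/2$ and $b=3$ (Theorems 4.4 and 4.7). Moreover, six is the least degree of a polynomial on which the gradients can stay away from zero (§5).

The exponents for $a=0$ and $b=0$ are known [1, 2, 3, 5], and the idea in §4.2 of interpolating a prescribed run comes from [3, 5]. Convergence with model Hessians that grow with the *iteration count* was studied by Powell [16] and, for regularisation methods, by Grapiglia, Yuan and Yuan [9]. The closest bounds to ours are those of Diouane, Habiboullah and Orban [7], who obtain the sharp order $\epsilon^{-2/(1-p)}$ for trust regions with $\|B_k\|=O(k^p)$, $p<1$, and an exponential order for $p=1$. Our first exponent corresponds to $p=2a/3$. In those works $B_k$ may be unrelated to $f$, whereas our examples must use its true Hessian. Gratton, Jerad and Toint [10] and Fang, Marumo and Takeda [8] relax smoothness differently, by letting the constants grow with the gradient norm. Finally, Mascarenhas [14] and Jarre and Toint [12] give failures of Newton's method with line searches, which regularisation is designed to prevent. We know of no earlier example in which exact cubic regularisation stalls on a convex or Polyak–Łojasiewicz function.

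Section 2 recalls the algorithm, and §3 contains the two stalling examples. The complexity bounds are proved in §4.1 and shown to be sharp in §4.2. Section 5 treats polynomials of low degree, and §6 concludes.

## 2 Cubic overestimation with exact derivatives

We work in exact arithmetic, take $B_k=H_k$ in (1.1), and assume

**AF.1** $\quad f\in C^2(\mathbb R^n)$ and $f(x)\ge f_{\rm low}$ for all $x$.

> **Algorithm 2.1: ACO with exact steps.**
>
> The data are $x_0$ and constants $\sigma_0>0$, $1<\gamma_1\le\gamma_2$ and $0<\eta_1\le\eta_2<1$. For $k=0,1,\ldots$, while $g_k\ne0$:
>
> 1. Let $s_k$ be a global minimizer of $m_k$, and put $\pi_k=f(x_k)-m_k(s_k)$.
> 2. Put $\rho_k=[f(x_k)-f(x_k+s_k)]/\pi_k$.
> 3. If $\rho_k\ge\eta_1$ (a *successful* iteration), let $x_{k+1}=x_k+s_k$. Otherwise let $x_{k+1}=x_k$.
> 4. Choose $\sigma_{k+1}$ in $(0,\sigma_k]$ if $\rho_k>\eta_2$ (a *very successful* iteration), in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k\le\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise.

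A *run* is any sequence consistent with these rules. By the *exact trust-region method* we mean the same algorithm with the cubic term deleted from $m_k$ and the minimization in Step 1 restricted to $\|s\|\le1/\sigma_k$.

We use the following properties of the ACO step.

**Lemma 2.1** ([2, Theorem 3.1, Lemmas 2.1 and 3.3]). *A vector $s_k$ globally minimizes $m_k$ if and only if*

$$(H_k+\lambda I)s_k=-g_k,\qquad\lambda=\sigma_k\|s_k\|,\qquad H_k+\lambda I\succeq0,\tag{2.1}$$

*and it is the only minimizer if $H_k+\lambda I\succ0$. Moreover,*

$$\pi_k\ge\tfrac16\sigma_k\|s_k\|^3\tag{2.2}$$

*and*

$$\pi_k\ge\frac{\|g_k\|}{6\sqrt2}\min\left(\frac{\|g_k\|}{1+\|H_k\|},\ \frac12\sqrt{\frac{\|g_k\|}{\sigma_k}}\right).\tag{2.3}$$

Throughout, $\chi:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Convergence *in $C^2$* means uniform convergence of values and first two derivatives on compact sets.

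## 3 Failure to reach the optimal value

### 3.1 A trapping region

Suppose that $f$ behaves like a large multiple of $u^3$, where $u$ is the height above a parabola, and decreases slowly along the parabola. A Newton step only halves $u$. It also moves along the tangent, which increases $u$. We show that the two effects balance, so that the iterates follow the curve for ever and never cross it.

Write $x=(t,y)$. Let $\phi\in C^2(0,\infty)$ satisfy $\phi''(t)\to-1$ as $t\to\infty$, and put

$$u(x)=y-\phi(t),\qquad v(x)=t^8u(x).$$

For large $T$, introduce local coordinates $\xi\in\mathbb R^2$ by

$$X_T(\xi)=\begin{pmatrix}T\\ \phi(T)\end{pmatrix}+A_T\xi,\qquad A_T=\begin{pmatrix}T^{-4}&0\\T^{-4}\phi'(T)&T^{-8}\end{pmatrix}.$$

A point $x$ with first coordinate $T$ is then $X_T(0,v(x))$. Since $\phi''\to-1$ and $\phi'(T)/T\to-1$, we have, as $T\to\infty$,

$$T^8u(X_T(\xi))\to V(\xi)\stackrel{\rm def}{=}\xi_2+\tfrac12\xi_1^2\ \text{ in }C^2,\qquad T^6A_T^TA_T\to{\rm diag}(1,0).\tag{3.1}$$

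We consider objectives with the following property.

**AL.1** For some such $\phi$, $f(X_T(0))$ has a finite limit $f_\infty$ as $T\to\infty$, and

$$F_T(\xi)\stackrel{\rm def}{=}T^6[f(X_T(\xi))-f(X_T(0))]\ \to\ F(\xi)\stackrel{\rm def}{=}-\xi_1+\tfrac13V(\xi)^3$$

in $C^2$ on the half-plane $\xi_2>0$.

Our first lemma gives a region that no Newton step with a bounded shift can leave.

**Lemma 3.1.** *Let AF.1 and AL.1 hold, let $\Lambda\ge1$, and define*

$$\ell_0=\tfrac12(1-\eta_2),\qquad v_{\min}=\tfrac14(1+\Lambda)^{-2},\qquad v_{\max}=2v_{\min}^{-4},$$

$$\Omega=\{x:\ t>T_0,\ v_{\min}<v(x)<v_{\max}\}.$$

*For $x=(T,y)\in\Omega$ and $\lambda\in[0,\Lambda]$, write*

$$s(\lambda)=-(H(x)+\lambda I)^{-1}g(x),\qquad\ell(\lambda)=T^3\|s(\lambda)\|.$$

*If $T_0$ is sufficiently large, then for all such $x$ and $\lambda$:*

*(i) $H(x)\succ0$ and $\partial_yf(x)\ge\frac12v_{\min}^2T^2$;*

*(ii) $x+s(\lambda)\in\Omega$, and the first component of $s(\lambda)$ is at least a fixed positive multiple of $T^{-4}$;*

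*(iii) $\lambda\ell(\lambda)\le2$;*

*(iv) if $\ell(\lambda)\le\ell_0$, then $s=s(\lambda)$ satisfies*

$$f(x)-f(x+s)>\eta_2\left[-s^Tg(x)-\tfrac12s^TH(x)s\right].$$

**Proof.** Let $v=v(x)$. All limits are as $T\to\infty$, and are uniform in $v\in[v_{\min},v_{\max}]$ and $\lambda\in[0,\Lambda]$. We have

$$\nabla F(0,v)=(-1,v^2),\qquad\nabla^2F(0,v)={\rm diag}(v^2,2v).$$

Since $\nabla^2F_T(0,v)=T^6A_T^TH(x)A_T$ and $\partial_2F_T(0,v)=T^{-2}\partial_yf(x)$, AL.1 gives (i).

Writing $s(\lambda)=A_Td$, we obtain

$$[\nabla^2F_T(0,v)+\lambda T^6A_T^TA_T]\,d=-\nabla F_T(0,v).$$

Hence, by (3.1),

$$d=(p,-\tfrac12v)+o(1),\qquad\ell(\lambda)=p+o(1),\qquad\text{where }p=\frac1{v^2+\lambda}.\tag{3.2}$$

As $p$ ranges over a compact subset of $(0,\infty)$, we may assume that $d_1\ge p/2$ and $p/2\le\ell(\lambda)\le2p$. This proves (iii) and the second part of (ii).

By (3.1) and (3.2),

$$v(x+s(\lambda))=\tfrac12(v+p^2)+o(1).$$

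Either $v\ge1$ or $p\ge(1+\Lambda)^{-1}$, and so $\frac12(v+p^2)\ge2v_{\min}$. Also $p^2\le v_{\min}^{-4}$, and so $\frac12(v+p^2)\le\frac34v_{\max}$. This completes (ii).

After multiplication by $T^6$, the decreases in the quadratic model and in $f$ are, up to $o(1)$,

$$D_q=p-\tfrac12v^2p^2+\tfrac14v^3\quad\text{and}\quad D_f=p+\tfrac13v^3-\tfrac1{24}(v+p^2)^3.$$

Here $D_q\ge p/2$, because $v^2p\le1$. Furthermore,

$$24(D_f-D_q)=v^3+p^2(3v-\tfrac12p^2)^2-\tfrac54p^6\ge-\tfrac32p^6.$$

If $\ell(\lambda)\le\ell_0$, then $p\le1-\eta_2$, and therefore

$$D_f-\eta_2D_q\ge\tfrac12(1-\eta_2)p-\tfrac1{16}p^6\ge\tfrac7{16}(1-\eta_2)p.$$

The last quantity is bounded away from zero, which gives (iv). □

The algorithm could leave $\Omega$ only by using a large shift. Its own update rule prevents this, as we now show.

**Theorem 3.2.** *Let AF.1 and AL.1 hold, and fix $\sigma_0,\gamma_1,\gamma_2,\eta_1,\eta_2$. There is a nonempty open set $\Omega\subset\mathbb R^2$ such that every run of the ACO algorithm, or of the exact trust-region method, with $x_0\in\Omega$ has $H_k\succ0$ for all $k$ and*

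$$f(x_k)\to f_\infty,\qquad\|g_k\|\to\infty.$$

**Proof.** Let $\Sigma=2\gamma_2/\ell_0^2$, and take $\Omega$ from Lemma 3.1 with $\Lambda=2\Sigma$ and $T_0^3\ge\sigma_0/\Sigma$. Write $x_k=(t_k,y_k)$ and $\hat\sigma_k=\sigma_kt_k^{-3}$. We prove by induction that

$$x_k\in\Omega\quad\text{and}\quad\hat\sigma_k\le\Sigma.\tag{3.3}$$

This holds for $k=0$. If it holds at $k$, Lemma 3.1(iii) gives

$$\sigma_k\|s(\Lambda)\|=\hat\sigma_k\ell(\Lambda)\le1\le\Lambda.$$

For ACO, the equation $\lambda=\sigma_k\|s(\lambda)\|$ thus has a root in $(0,\Lambda]$. By Lemma 2.1, $s_k=s(\lambda)$, and $\hat\sigma_k\ell(\lambda)^2=\lambda\ell(\lambda)\le2$. For the trust-region method, $s_k=s(\lambda)$ for the least $\lambda\ge0$ with $\sigma_k\|s(\lambda)\|\le1$. So again $\lambda\le\Lambda$, and now $\hat\sigma_k\ell(\lambda)\le1$.

In both cases, Lemma 3.1(ii) gives $x_{k+1}\in\Omega$ and $t_{k+1}\ge t_k$. If iteration $k$ is very successful, then $\hat\sigma_{k+1}\le\hat\sigma_k$. If it is not, then $\ell(\lambda)>\ell_0$ by Lemma 3.1(iv), since $\pi_k$ is at most the decrease in the quadratic model. Thus $\hat\sigma_k<2/\ell_0^2$ and $\hat\sigma_{k+1}\le\gamma_2\hat\sigma_k\le\Sigma$. This proves (3.3).

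There are infinitely many successful iterations, for otherwise $\hat\sigma_k\to\infty$. Lemma 3.1(ii) then gives $t_k\to\infty$, and Lemma 3.1(i) gives $\|g_k\|\to\infty$. Finally, AL.1 implies $f(x_k)=f(X_{t_k}(0))+O(t_k^{-6})\to f_\infty$. □

The theorem also covers the Lanczos implementation of [2, §§7.2 and 8] with its "$s$" and "$s/\sigma$" rules, both of which require $\|\nabla m_k(s)\|\le\|s\|\|g_k\|$. To see this, let $q_1=g_k/\|g_k\|$ and let $q_2$ be a unit vector orthogonal to it. At the first Lanczos iterate the requirement reads $|q_2^TH_kq_1|\le\|g_k\|$. In $\Omega$, however,

$$T^{-3}g_k\to(v^2,0),\qquad T^{-9}A_T^{-1}q_1\to(0,1),\qquad\pm T^{-3}A_T^{-1}q_2\to(1,v^{-2}),$$

so that $|q_2^TH_kq_1|=(2/v+o(1))T^6$. For large $T_0$ the test fails, and the second Lanczos iterate is the exact step. We make no such claim for the "$g$" rule.

### 3.2 A polynomial example

The Polyak–Łojasiewicz inequality is the condition

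**AF.2** $\quad\|g(x)\|^2\ge\mu\,(f(x)-f_*)$ for all $x$, where $\mu>0$ and $f_*=\inf f$.

**Corollary 3.3.** *Let*

$$f=\tfrac12P^2,\qquad P=1+w+\tfrac13t^{15}(tw-1)^3,\qquad w=y+\tfrac12t^2.\tag{3.4}$$

*This polynomial, of degree 48, has minimum value $0$ and satisfies AF.2 with $\mu=2$. Theorem 3.2 applies to it with $f_\infty=\frac12$.*

**Proof.** We have $\partial_yP=1+t^{16}(tw-1)^2\ge1$. Hence $P$ has zeros, and $\|g\|^2\ge P^2=2f$.

Take $\phi(t)=1/t-\frac12t^2$, so that $P=1+1/t+u+\frac13t^{18}u^3$ for $t>0$. With $t$ and $u$ evaluated at $X_T(\xi)$,

$$G_T\stackrel{\rm def}{=}T^6[P(X_T(\xi))-P(X_T(0))]=-\frac Tt\,\xi_1+T^{-2}(T^8u)+\frac13\Big(\frac tT\Big)^{18}(T^8u)^3.$$

By (3.1), $G_T\to F$ in $C^2$. Since $P(X_T(0))=1+1/T$, we have $f(X_T(0))\to\frac12$ and

$$F_T=(1+1/T)G_T+\tfrac12T^{-6}G_T^2\to F\quad\text{in }C^2.\qquad□$$

For any $C^1$ function that is bounded below, ACO with bounded matrices $B_k$ gives $\liminf\|g_k\|=0$ [4, §2.2]. By AF.2, it therefore minimizes (3.4) from every starting point. The failure is caused by the use of exact second derivatives.

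### 3.3 A convex example

To obtain the same local behaviour from a convex function, we superpose convex functions attached to the tangent lines of a parabola.

**Corollary 3.4.** *There is a convex $f\in C^\infty(\mathbb R^2)$ with minimum value $0$ to which Theorem 3.2 applies with $f_\infty=\frac12$. On the runs in that theorem, the distance from $x_k$ to the set of minimizers tends to infinity.*

**Proof.** Take $\phi(t)=\frac12(t-t^2)$, and define the affine functions

$$l_\tau(x)=y-\phi(\tau)-\phi'(\tau)(t-\tau)=u(x)-\tfrac12(t-\tau)^2.$$

Let $\psi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\psi''(z)=z^{1/2}(1-\chi(z))$ for $z>0$. Let $\vartheta$ be a convex $C^\infty$ function equal to $0$ for $z\le\frac14$ and to $z-\frac12$ for $z\ge\frac34$. Put

$$f=\vartheta(W)+J,\qquad W(x)=\|x\|+y,\qquad J(x)=\frac{2\sqrt2}{\pi}\int_1^\infty\tau^{-7}\psi(\tau^{10}l_\tau(x))\,d\tau.$$

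For $x$ in a bounded set, the integrand vanishes outside a bounded range of $\tau$. Also, $\vartheta(W)$ vanishes near the origin. Thus $f$ is smooth, convex and nonnegative, and $f(0)=0$.

We check AL.1 for each term. The function

$$W(t,\phi(t))=\frac{2t}{t-1+\sqrt{4+(t-1)^2}}=1+\frac1t+O(t^{-2})$$

is analytic in $1/t$ near $0$, so its derivative in $t$ is $-t^{-2}(1+o(1))$. Since $|\partial_yW|\le2$, the gradient of $T^6W(X_T(\xi))$ at $\xi=0$ tends to $(-1,0)$. Its Hessian tends to zero uniformly on compact sets, by (3.1) and $\|\nabla^2W(x)\|=1/\|x\|$. As $\vartheta(W)=W-\frac12$ near $W=1$, the first term contributes $-\xi_1$ to the limit of $F_T$, and $\frac12$ to $f_\infty$.

For the second term, $J(X_T(0))=0$. The substitution $\tau=T+T^{-4}\theta$ gives

$$T^6J(X_T(\xi))=\frac{2\sqrt2}{\pi}\int(\tau/T)^{-7}\,T^{-5}\psi\Big(T^2(\tau/T)^{10}\big[V(\xi)-\tfrac12(\theta-\xi_1)^2\big]\Big)\,d\theta.$$

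For bounded $\xi$, only bounded $\theta$ contribute, so $\tau/T\to1$ uniformly. Moreover, $R^{-5/2}\psi(Rz)\to\frac4{15}z_+^{5/2}$ in $C^2$ as $R\to\infty$, where $z_+=\max(z,0)$. Differentiating under the integral, we find that the limit in $C^2$ is

$$\frac{2\sqrt2}{\pi}\cdot\frac4{15}\int_{\mathbb R}\big(V-\tfrac12\theta^2\big)_+^{5/2}\,d\theta=\tfrac13V_+^3,$$

where we used $\int_{-1}^1(1-z^2)^{5/2}dz=5\pi/16$. Since $V>0$ when $\xi_2>0$, AL.1 holds.

Every minimizer has $W\le\frac34$, and hence $t^2+\frac32y\le\frac9{16}$. At points within any fixed distance of $x_k$, we have instead $t^2+\frac32y=(\frac14+o(1))t_k^2\to\infty$. This proves the last claim. □

For comparison, steepest descent with Armijo steps converges to a minimizer of every $C^1$ convex function that has one [13].

## 4 Worst-case iteration complexity under growth conditions

As in [2, §§5 and 6.2], we now require

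$$\sigma_k\ge\sigma_{\min}>0\quad\text{for all }k.\tag{4.1}$$

We consider two alternative assumptions, in which $a,b\ge0$ and $\kappa>0$.

**AG.a** For every $r\ge1$, $\|H(x)\|\le\kappa r^a$ on the ball $\|x-x_0\|\le r$.

**AG.b** For every $r\ge1$, $H$ is Lipschitz continuous on that ball with constant $\kappa r^b$.

Let $D\ge f(x_0)-f_{\rm low}$ and $\epsilon\in(0,1]$.

### 4.1 Upper bounds

Here $C$ denotes positive constants that depend only on $D$, $\kappa$, the growth exponent and the constants of the algorithm, including $\sigma_{\min}$. Define

$$r_k=1+\sum_{j<k}\|x_{j+1}-x_j\|.$$

By (2.2) and (4.1), each successful iteration satisfies

$$f(x_k)-f(x_{k+1})\ge\eta_1\pi_k\ge C^{-1}\|s_k\|^3.\tag{4.2}$$

In particular, successful steps have length at most $C$, and so $r_{k+1}\le Cr_k$. Rejected steps may be much longer, which needs attention when we bound the weights.

**Lemma 4.1.** *Let AF.1 hold. Under AG.b, $\sigma_k\le Cr_k^b$. Under AG.a, $\sigma_k\le Cr_k^{2a}/\epsilon$, provided $\|g_j\|>\epsilon$ for all $j<k$.*

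**Proof.** The sequence $r_k$ is nondecreasing. The weight can increase only on iterations with $\rho_k\le\eta_2$, and then by a factor of at most $\gamma_2$. It therefore suffices to bound $\sigma_k$ on such an iteration, with $\|g_k\|>\epsilon$ in the case of AG.a. Write $r=r_k$ and

$$e(s)=f(x_k+s)-f(x_k)-s^Tg_k-\tfrac12s^TH_ks.$$

For $\|s\|\le r$, Taylor's theorem gives $|e(s)|\le Cr^a\|s\|^2$ under AG.a, and $|e(s)|\le Cr^b\|s\|^3$ under AG.b.

Suppose first that $\|s_k\|>r$. By (2.1), $s_k^Tg_k\le0$. The convex quadratic $\theta\mapsto[m_k(\theta s_k)-f(x_k)]/\theta$ is thus nonpositive at $0$ and at $1$, and hence between them. For $s=rs_k/\|s_k\|$ we obtain $m_k(s)\le f(x_k)$, which implies $\frac13\sigma_kr^3\le D+e(s)$. Both bounds follow.

Now suppose that $\|s_k\|\le r$. The inequality $\rho_k\le\eta_2$ is equivalent to

$$(1-\eta_2)\pi_k+\tfrac13\sigma_k\|s_k\|^3\le e(s_k).$$

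Under AG.b, this gives $\sigma_k\le Cr^b$. Under AG.a, it gives first $\|s_k\|\le Cr^a/\sigma_k$ and then $\pi_k\le Cr^{3a}/\sigma_k^2$. But (2.3) implies

$$\pi_k\ge C^{-1}\min(\epsilon^2r^{-a},\ \epsilon^{3/2}\sigma_k^{-1/2}).\tag{4.3}$$

Whichever term attains the minimum, $\sigma_k\le Cr^{2a}/\epsilon$. □

The next lemma measures the decrease in $f$ per unit of distance travelled. All our thresholds come from the divergence of the integral in its proof.

**Lemma 4.2.** *Let AF.1 and (4.1) hold, and let $c\in[0,\frac12]$ and $\delta\in(0,1]$. Suppose that*

$$\pi_k\ge C^{-1}(\delta r_k^{-c})^3\quad\text{for all successful }k<N.\tag{4.4}$$

*Then both $r_N$ and the number of these iterations are at most $C\delta^{-3/(1-2c)}$ if $c<\frac12$, and at most $\exp(C\delta^{-2})$ if $c=\frac12$. Here $C$ may also depend on $c$.*

**Proof.** A weighted geometric mean of (4.2) and (4.4) gives, for successful $k<N$,

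$$f(x_k)-f(x_{k+1})\ge C^{-1}\delta^2r_k^{-2c}\|s_k\|\ge C^{-1}\delta^2\int_{r_k}^{r_{k+1}}r^{-2c}\,dr.$$

Summing, we obtain $\int_1^{r_N}r^{-2c}dr\le C\delta^{-2}$. Hence $r_N\le C\delta^{-2/(1-2c)}$ if $c<\frac12$, and $r_N\le\exp(C\delta^{-2})$ if $c=\frac12$. By (4.4), the number of successful iterations is at most $C\delta^{-3}r_N^{3c}$, and the claims follow. □

We can now bound the number of iterations.

**Theorem 4.3.** *Let AF.1 and (4.1) hold. In each of the following cases, every run of the ACO algorithm reaches $\|g_k\|\le\epsilon$, after a number of successful iterations that is at most*

$$\begin{array}{ll}C\epsilon^{-6/(3-2a)}&\text{under AG.a with }a<\frac32,\\ \exp(C\epsilon^{-4/3})&\text{under AG.a with }a=\frac32,\\ C\epsilon^{-3/(2-2b)}&\text{under AG.b with }b<1,\\ \exp(C\epsilon^{-1})&\text{under AG.b with }b=1.\end{array}\tag{4.5}$$

*If also $\sigma_{k+1}\ge\gamma_3\sigma_k$ for a fixed $\gamma_3\in(0,1]$ and all $k$, bounds of the same form hold for the total number of iterations.*

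**Proof.** Let $\|g_j\|>\epsilon$ for all $j\le N$. Under AG.a, (4.3) and Lemma 4.1 give $\pi_k\ge C^{-1}\epsilon^2r_k^{-a}$ for $k<N$. This is (4.4) with

$$c=a/3,\qquad\delta=\epsilon^{2/3}.\tag{4.6}$$

Under AG.b, (2.1) and Lemma 4.1 give, for successful $k<N$,

$$\epsilon<\|g_{k+1}\|\le(\tfrac12\kappa r_{k+1}^b+\sigma_k)\|s_k\|^2\le Cr_k^b\|s_k\|^2.$$

By (4.2), this implies (4.4) with

$$c=b/2,\qquad\delta=\epsilon^{1/2}.\tag{4.7}$$

In either case, Lemma 4.2 bounds $r_N$ and the number $S$ of successful iterations $k<N$ by (4.5).

By Lemma 4.1, $\sigma_0,\ldots,\sigma_N$ are at most some $\bar\sigma$ with $\log\bar\sigma\le C(1+\log(r_N/\epsilon))$. There are at most $\log(\bar\sigma/\sigma_{\min})/\log\gamma_1$ consecutive unsuccessful iterations $k<N$, so $N$ is bounded. Taking $N$ maximal and counting one further iteration proves the first claim.

For the second, the number $U$ of unsuccessful iterations satisfies $\sigma_0\gamma_3^S\gamma_1^U\le\bar\sigma$, as in [2, Theorem 6.1]. Hence $U\le C(1+S+\log(r_N/\epsilon))$. □

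Under AF.2, convergence of the values tolerates faster growth of the Lipschitz constant.

**Theorem 4.4.** *Let AF.1, AF.2 and (4.1) hold, together with AG.a for some $a\le\frac32$ or AG.b for some $b\le3$. Then every run of the ACO algorithm either stops at a minimizer or has $f(x_k)\to f_*$.*

**Proof.** Under AG.a, this follows from Theorem 4.3, AF.2 and the monotonicity of $f(x_k)$. Under AG.b, suppose that $f(x_k)\ge f_*+2\theta$ for all $k$, where $\theta>0$. By AF.2, the run is infinite.

Let $\tilde s$ and $\tilde\pi$ be a step and its predicted decrease at $x_k$ for the weight

$$\tilde\sigma=\max(\sigma_k,\kappa(2r_k)^b)\le Cr_k^b.$$

Then $\pi_k\ge\tilde\pi\ge\frac16\tilde\sigma\|\tilde s\|^3$. If $\|\tilde s\|>r_k$, this gives $\pi_k\ge\sigma_{\min}/6$. Otherwise, Taylor's theorem and (2.1) give

$$f(x_k)-f(x_k+\tilde s)\le\tilde\pi+\tfrac12\tilde\sigma\|\tilde s\|^3\le4\tilde\pi,\qquad\|g(x_k+\tilde s)\|\le\tfrac32\tilde\sigma\|\tilde s\|^2.$$

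Thus either $\tilde\pi\ge\theta/4$ or, by AF.2, $\frac32\tilde\sigma\|\tilde s\|^2\ge\sqrt{\mu\theta}$. In the latter case, $\tilde\pi$ is at least a fixed positive multiple of $\tilde\sigma^{-1/2}$.

In all cases, (4.4) holds for every $N$, with $c=b/6\le\frac12$ and a fixed $\delta>0$. By Lemma 4.2, $r_k$ is bounded and only finitely many iterations are successful. The second fact forces $\sigma_k\to\infty$, which contradicts Lemma 4.1. □

### 4.2 Matching examples

We now build runs in which the step length is exactly of the order allowed by (4.4). Let $0\le c\le1$, $0<\delta\le\frac15$, $\delta^2\le\omega\le1$ and $4\le R\le\infty$. Define

$$t_0=1,\qquad d_k=\delta t_k^{-c},\qquad t_{k+1}=t_k+d_k,\qquad x_k=(t_k,0),\qquad K=\frac{\omega^2}{\sigma_0\delta^3}.$$

Fix any positive nonincreasing sequence $\sigma_0,\sigma_1,\ldots$, for example a constant one. Such weights are admissible as long as the iterations are very successful. In this subsection, $C$ depends only on $\sigma_0$ and $c$.

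**Lemma 4.5.** *Let $0<\nu\le\frac13$, and let $\tilde f\in C^\infty(\mathbb R^2)$ satisfy*

$$\nabla\tilde f(t,0)=(-\sigma_0\delta^2t^{-2c},\ \omega),\qquad\partial_{yy}\tilde f(t,0)\ge Kt^{3c},\qquad\text{for }1\le t\le R+1.\tag{4.8}$$

*There is $Z\in C^\infty(\mathbb R^2)$ such that ACO, applied to $\tilde f+Z$ with the given weights, takes a very successful step from $x_k$ to $x_{k+1}$, with $\|g_k\|\ge\omega$, whenever $t_k\le R$. The function $Z$ is supported in the discs $\|x-x_k\|\le\nu d_k$, on which*

$$\|\nabla^jZ\|\le C\nu^{2-j}\omega\,d_k^{1-j},\qquad j=0,1,2,3.\tag{4.9}$$

**Proof.** For $t_k\le R$, (4.8) gives $\nabla^2\tilde f(x_k)={\rm diag}(2c\sigma_0d_k^2/t_k,\ M_k)$, where $M_k\ge\omega^2/(\sigma_0d_k^3)$. Put

$$H_k=\begin{pmatrix}(\sigma_0-\sigma_k)d_k&-\omega/d_k\\-\omega/d_k&M_k\end{pmatrix},\qquad E_k=H_k-\nabla^2\tilde f(x_k),$$

$$Z(x)=\sum_{t_k\le R}\tfrac12(x-x_k)^TE_k(x-x_k)\,\chi\Big(\frac{\|x-x_k\|}{\nu d_k}\Big).$$

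The discs are disjoint, and only finitely many meet any bounded set. Since $d_k^2\le\omega$, we have $\|E_k\|\le C\omega/d_k$, which gives (4.9). Adding $Z$ changes the Hessian at $x_k$ to $H_k$, and leaves the values and gradients at all iterates unchanged.

The matrix $H_k+\sigma_kd_kI$ has positive leading entry $\sigma_0d_k$ and positive determinant, and it maps $(d_k,0)$ to $-g_k$. By Lemma 2.1, $s_k=(d_k,0)$. Finally,

$$\pi_k=(\tfrac12\sigma_0+\tfrac16\sigma_k)d_k^3\le\tfrac23\sigma_0d_k^3,$$

whereas

$$f(x_k)-f(x_{k+1})\ge\sigma_0d_k^3(t_k/t_{k+1})^{2c}\ge\tfrac{25}{36}\sigma_0d_k^3.$$

Hence $\rho_k>1$. □

One choice of $\tilde f$ settles every entry of the table in §1.

**Theorem 4.6.** *Fix the constants of the algorithm and weights as above.*

*(i) In each of the four cases of (4.5), there are $\kappa$ and $D$ with the following property. For all sufficiently small $\epsilon$, some $f\in C^\infty(\mathbb R^2)$ satisfies AF.1 and the growth assumption with these constants, and ACO takes at least as many successful iterations to reach $\|g_k\|\le\epsilon$ as the expression in (4.5), with $C$ replaced by a positive constant independent of $\epsilon$.*

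*(ii) If $a>\frac32$ and $b>1$, some $f\in C^\infty(\mathbb R^2)$ satisfies AF.1, AG.a and AG.b, and gives $\|g_k\|\ge1$ for all $k$.*

**Proof.** Let $R$ be $\delta^{-2/(1-2c)}$, $\exp(\delta^{-2})$ or $\infty$, according as $c<\frac12$, $c=\frac12$ or $c>\frac12$. Define $h$ by $h(1)=0$, $h'(t)=0$ for $t\le0$, and

$$h'(t)=-\sigma_0\delta^2t^{-2c}(1-\chi(t))\,\chi\big(t/(4R)\big)\quad\text{for }t>0.\tag{4.10}$$

The choice of $R$ ensures that $\delta^2\int_1^{4R}t^{-2c}dt\le C$. Thus $h$ and its first three derivatives are bounded by $C$. With $\langle x\rangle=(1+\|x\|^2)^{1/2}$, the function

$$\tilde f(x)=h(t)+\omega\sin y+\tfrac12K\langle x\rangle^{3c}y^2$$

satisfies (4.8). Let $f=\tilde f+Z$, with $\nu=\frac13$. Then $f(x_0)=0$ and $f\ge-C$. The $j$th derivatives of $\langle x\rangle^{3c}y^2$ are $O(\langle x\rangle^{3c+2-j})$, and $3c-1\le2c$. With (4.9), this gives

$$\|\nabla^2f(x)\|\le C\Big(1+K+\frac\omega\delta\Big)\langle x\rangle^{3c},\qquad\|\nabla^3f(x)\|\le C\Big(1+K+\frac\omega{\delta^2}\Big)\langle x\rangle^{2c}.\tag{4.11}$$

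For (i), take $\omega=2\epsilon$. With the choice (4.6), $K=4/\sigma_0$ and $\omega/\delta\le2$, so AG.a holds with $\kappa$ independent of $\epsilon$. With the choice (4.7), $K\le4/\sigma_0$ and $\omega/\delta^2=2$, so the same is true of AG.b.

Steps that start in $[R/2,R]$ have length at most $\delta(R/2)^{-c}$. There are therefore at least $(R/2-1)(R/2)^c/\delta\ge C^{-1}R^{1+c}/\delta$ of them. This is $C^{-1}\delta^{-3/(1-2c)}$ if $c<\frac12$, and exceeds $\exp(\delta^{-2})$ for small $\delta$ if $c=\frac12$.

For (ii), take $\omega=1$, $\delta=\frac15$ and $\frac12<c\le\min(a/3,b/2,1)$. Then $R=\infty$, and (4.11) gives both growth assumptions. □

A second choice shows that Theorem 4.4 is sharp as well.

**Theorem 4.7.** *Fix the constants and weights as above. If $a>\frac32$ and $b>3$, there is $f\in C^\infty(\mathbb R^2)$ with minimum value $0$ that satisfies AF.2, AG.a and AG.b, and on which ACO gives $f(x_k)\ge1$ for all $k$.*

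**Proof.** Take $\omega=1$, $\delta=\frac15$, $R=\infty$ and $\frac12<c\le\min(a/3,b/6,1)$. Add a constant to the bounded function $h$ of (4.10), so that $h\ge1$. Fix a compactly supported $\zeta\in C^\infty(\mathbb R)$ with $\zeta(0)=\zeta'(0)=0$, $\zeta''(0)=1$ and $|\zeta'|\le\frac14$. Then

$$\tilde f(x)=h(t)+y+\frac{\zeta(M(t)y)}{M(t)},\qquad M(t)=K(1+t^2)^{3c/2},$$

satisfies (4.8). Choose $\nu$ so small that $\|\nabla Z\|\le\frac14$, and let $P=\tilde f+Z$. Then $\partial_yP\ge\frac12$.

We have $M\ge K$ and $|M^{(j)}|\le CM$ for $j\le3$, and $My$ is bounded on the support of the last term of $\tilde f$. Together with (4.9), this gives

$$\|\nabla^jP(x)\|\le C\langle x\rangle^{3c(j-1)},\qquad j=1,2,3.$$

Moreover, $P$ is bounded in a strip $|y|\le C$, and equals $h(t)+y$ outside it.

Let $Q\in C^\infty(\mathbb R)$ have $Q'>0$, be affine near $\pm\infty$, and satisfy $Q(p)=\sqrt{2p}$ on $[\frac12,1+\sup h]$. Put $f=\frac12Q(P)^2$. Its minimum value is $0$, and $\|g\|^2\ge\frac12(\inf Q')^2f$, which is AF.2. By the chain rule, its second and third derivatives are $O(\langle x\rangle^{3c})$ and $O(\langle x\rangle^{6c})$ in the strip, and $O(\langle x\rangle)$ outside it. Thus AG.a and AG.b hold.

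Finally, $f=P$ near every $x_k$. The run is therefore that of Lemma 4.5, and $f(x_k)=h(t_k)\ge1$. □

## 5 Polynomial objectives of low degree

A polynomial of degree at most $d$, where $d\ge3$, satisfies AG.b with $b=d-3$. Theorems 4.3 and 4.4 thus have the following consequence.

**Corollary 5.1.** *Let $f$ be a polynomial on $\mathbb R^n$ that is bounded below, and let (4.1) hold. If its degree is at most four, every run of the ACO algorithm reaches $\|g_k\|\le\epsilon$, for every $\epsilon>0$. If its degree is at most six and AF.2 holds, every run attains or converges to the optimal value.*

A polynomial of degree five is never bounded below, so the next example shows that the first statement is sharp.

**Theorem 5.2.** *Consider the sextic*

$$f(t,y,z)=t^2(y^2-t)^2+\Phi(y,z),\qquad\Phi(y,z)=(yz^2-1)^2+(1+z)^2,$$

*which attains its minimum at $(1,1,-1)$. For any fixed constants of the algorithm, including $\sigma_{\min}$, there is a nonempty open set of starting points from which every run of ACO satisfying (4.1) has only very successful iterations and $\|g_k\|\to\infty$.*

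**Proof.** We first rescale along a valley of $f$. By the implicit function theorem, the equation $2\zeta(\zeta^2-1)+\tau(1+\tau\zeta)=0$ has a smooth solution $\zeta(\tau)$ near $\tau=0$ with $\zeta(0)=1$. For large $T$, put $z_T=T^{-4}\zeta(T^{-4})$. At $(y,z)=(T^8,z_T)$, we then have

$$\partial_z\Phi=0,\qquad\partial_y\Phi=-\frac{z(1+z)}y=-T^{-12}(1+o(1)),\qquad\partial_{zz}\Phi=8T^8(1+o(1)).$$

Every monomial of $\Phi$ is bounded at these points, so $\partial_y^i\partial_z^j\Phi=O(T^{4j-8i})$ there. Define

$$p_T=(T^{16},T^8,z_T),\qquad A_T\xi=(T^{-10}\xi_1,\ T^{-18}\theta,\ T^{-19}\xi_3),\qquad\theta=\tfrac12\xi_1+T^{-21}\xi_2,$$

and $F_T(\xi)=T^{30}[f(p_T+A_T\xi)-f(p_T)]$. Substitution gives

$$F_T(\xi)=(1+T^{-26}\xi_1)^2(2\xi_2+T^{-5}\theta^2)^2+\Phi_T(\theta,\xi_3).$$

Here $\Phi_T$ is a polynomial with no constant or $\xi_3$ term. Its coefficient of $\theta^i\xi_3^j$ is $O(T^{30-26i-15j})$, and those of $\theta$ and $\xi_3^2$ tend to $-1$ and $4$. Coefficient by coefficient, therefore,

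$$F_T\to-\tfrac12\xi_1+4\xi_2^2+4\xi_3^2,\qquad\partial_2F_T=8\xi_2+T^{-5}\xi_1^2+O(T^{-21}).\tag{5.1}$$

Also $T^{10}A_T\to{\rm diag}(1,0,0)$. Consider the open set

$$\Omega=\{p_T+A_T\xi:\ T>T_0,\ \xi_1=0,\ |\xi_2|<1,\ |\xi_3|<1\}.$$

Suppose that $x_k=p_T+A_T\xi\in\Omega$, with $\xi_1=0$, and that $\sigma_k\in[\sigma_{\min},\sigma_0]$. The limits below are uniform in $\xi$ and $\sigma_k$.

With $s_k=A_Td$ and $\lambda=T^{-10}\hat\lambda$, the equations in (2.1) become

$$[\nabla^2F_T(\xi)+\hat\lambda T^{20}A_T^TA_T]\,d=-\nabla F_T(\xi),\qquad\hat\lambda=\sigma_k\|T^{10}A_Td\|.\tag{5.2}$$

For $\hat\lambda$ in a compact subset of $(0,\infty)$, the matrix tends to ${\rm diag}(\hat\lambda,8,8)\succ0$, and the solution of the first equation tends to $(1/(2\hat\lambda),-\xi_2,-\xi_3)$. By the intermediate value theorem, the second equation has a root $\hat\lambda=\sqrt{\sigma_k/2}+o(1)$. Lemma 2.1 identifies the corresponding step as the unique model minimizer. Hence

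$$\xi+d=(d_1,o(1),o(1)),\qquad d_1=(2\sigma_k)^{-1/2}+o(1).\tag{5.3}$$

After multiplication by $T^{30}$, the actual and predicted decreases are $\frac12d_1+4\|\xi\|^2+o(1)$ and $\frac13d_1+4\|\xi\|^2+o(1)$. For large $T_0$ the iteration is thus very successful, and $\sigma_{k+1}\in[\sigma_{\min},\sigma_0]$.

Next, write the first coordinate of $x_{k+1}$ as $T_+^{16}=T^{16}+T^{-10}d_1$. Then

$$T_+^8=T^8+\tfrac12T^{-18}d_1+O(T^{-44}),\qquad z_{T_+}=z_T+O(T^{-30}).$$

With (5.3), this gives $x_{k+1}-p_{T_+}=(0,o(T^{-39}),o(T^{-19}))$. So $x_{k+1}\in\Omega$ if $T_0$ is large. By induction, every run that starts in $\Omega$ stays there, and $T\to\infty$ because $d_1$ is bounded away from zero.

It remains to estimate the gradient. The second row of the linear system in (5.2) shows that the linearisation of $\partial_2F_T$ about $\xi$ takes a value $O(T^{-37})$ at $\xi+d$. By (5.1), the error in this linearisation is $T^{-5}d_1^2+O(T^{-21})$. Therefore

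$$\partial_yf(x_{k+1})=T^9\,\partial_2F_T(\xi+d)=T^4\Big(\frac1{2\sigma_k}+o(1)\Big)\to\infty.\qquad□$$

## 6 Conclusions

Adapting the weight does not by itself make cubic regularisation with exact Hessians globally convergent, even for convex functions or for polynomials satisfying the Polyak–Łojasiewicz inequality. When the objective is bounded below and the weights are bounded away from zero, the global derivative bounds of [2] can be replaced by growth of order $\|x\|^{3/2}$ for the Hessian, or of order $\|x\|$ for its Lipschitz constant. No larger power ensures termination, and the complexity bounds up to these thresholds are sharp.

The open sets of starting points in our examples are thin and far from the origin, and we do not claim that these failures are common in practice. Two questions remain open for weights bounded away from zero. The least degree of a polynomial satisfying AF.2 on which the values can stall lies between 8 and 48, but we have not determined it. Nor do we know the true complexity for quartics, since the functions that attain the exponential bound in Theorem 4.6 are not polynomials.
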